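# GENERIC NORMALITY WITHOUT CONVEXITY FOR TAME LYAPUNOV FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generic descent mapping of a uniformly continuous convex function which is bounded from below is known to be normal, and so to minimize the function from every initial point. We determine exactly which tame (for example, continuous semialgebraic) functions on a convex body in $\mathbb R^n$ have this property for continuous descent mappings: every point which is not a global minimizer must have a contractible lower link. For an arbitrary tame function we find the sharp generic bound on the Hausdorff dimension of the set of initial points attracted to a given level. When only finitely many points violate the criterion, we compute both the Hausdorff and the topological dimension of the sets attracted to nonminimal levels, for a generic mapping near the identity. The first is determined by the homotopy groups of the lower links and the second by their homology groups. As a consequence, generic normality is algorithmically undecidable for integer quadratic forms on the standard simplex, and generic descent near the identity can fail on a totally disconnected set of Hausdorff dimension $n-2$.

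2020 *Mathematics Subject Classification.* 03C64, 28A78, 37B25, 54E52, 54F45, 90C26.

*Key words and phrases.* Baire category, Hausdorff dimension, lower link, Lyapunov function, normal mapping, stable set.

## 1. Introduction and background

Let $K$ be a compact convex subset of the Euclidean space $(\mathbb R^n,\|\cdot\|)$ with nonempty interior, and let $f:K\to\mathbb R$ be continuous. A *descent mapping* is a continuous mapping $A:K\to K$ such that
$$f(Ax)\le f(x)\quad\text{for all }x\in K.$$
The descent mappings form a complete metric space $\mathfrak A$ under $\rho(A,B):=\max_{x\in K}\|Ax-Bx\|$. This space contains the identity $I$ and is closed under composition.

The set $\mathfrak M$ of all sequences in $\mathfrak A$ carries two completely metrizable topologies. The *weak* one is the product topology, and the *strong* one is given by the metric $\sup_j\rho(A_j,B_j)$. (In [2] our spaces are denoted by $\mathfrak A_c$ and $\mathfrak M_c$.) A property is *generic* if it holds on a *residual* set, that is, on a set containing a countable intersection of open dense sets.

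For $A\in\mathfrak A$ and $\varepsilon>0$, put
$$\Delta_\varepsilon(A):=\inf\{f(x)-f(Ax):\ f(x)\ge\inf f+\varepsilon\},$$
where $\inf\emptyset=\infty$. The notions introduced in [8] and [2] can be expressed as follows.

**Definition 1.1.** A mapping $A\in\mathfrak A$ is *normal* if $\Delta_\varepsilon(A)>0$ for all $\varepsilon>0$. A sequence $\{A_j\}_{j=1}^\infty\in\mathfrak M$ is *normal* if $\inf_j\Delta_\varepsilon(A_j)>0$ for all $\varepsilon>0$. It is *weakly normal* if $\limsup_{N\to\infty}N\min_{j\le N}\Delta_\varepsilon(A_j)=\infty$ for all $\varepsilon>0$.

We define the *stable set* of a level $c$ and the *failure set* of $A$ by
$$E(A,c):=\{x\in K:\ \lim_{j\to\infty}f(A^jx)=c\},\qquad E(A):=\bigcup_{c>\inf f}E(A,c).$$
The failure set of a normal mapping is empty.

Gabour, Reich and Zaslavski [8] proved that normality is generic when $f$ is a uniformly continuous convex function on a bounded, closed and convex subset of a Banach space; see also [14, 15]. Barshad, Reich and Zaslavski [2] treated unbounded sets and weakly normal sequences. These proofs replace a given mapping by a convex combination of it with a normal one, and so they depend on the convexity of $f$.

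Two questions arise. For which functions does a generic descent mapping solve the minimization problem? When it does not, how large is its failure set? Excluding nonglobal local minimizers is not enough. For instance, let $f(x)=-\|x\|^2$ on the unit ball. By Brouwer's theorem, every $A\in\mathfrak A$ near $I$ takes the value $0$, and the descent inequality then forces $A0=0$.

We study both questions in finite dimensions, for the following class of functions.

**Definition 1.2.** The continuous function $f$ is *tame* if its graph is definable in an o-minimal expansion of the real field [4, 6].

Continuous semialgebraic functions are tame. So are the restrictions to a polytope or a ball of functions which are real analytic near it. Tame functions need not be convex, differentiable or Lipschitz.

Let $f$ be tame and let $p\in K$. By the local conic structure of definable sets [6, Chapter 9], the inclusions among the sets
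$$\{x\in K:\ \|x-p\|<r,\ f(x)<f(p)\}\tag{1.1}$$
are homotopy equivalences for all sufficiently small $r>0$. Their homotopy type $L(p)$ is the *lower link* of $p$. It is the homotopy type of a finite, possibly empty, complex. We denote by $\mathbb D^k$ the closed unit ball of $\mathbb R^k$ and by $\mathbb S^{k-1}$ its boundary, with $\mathbb S^{-1}=\emptyset$.

**Definition 1.3.** The *homotopical index* and the *homological index* of $p$ are
$$\mu(p):=\inf\{k\ge0:\ \text{some continuous map }\mathbb S^{k-1}\to L(p)\text{ does not extend to }\mathbb D^k\},$$
$$\nu(p):=\inf\{k\ge0:\ \widetilde H_{k-1}(L(p);\mathbb Z)\ne0\},$$
where $\widetilde H_{-1}(\emptyset;\mathbb Z)=\mathbb Z$. The point $p$ is *essential* if $L(p)$ is not contractible, or equivalently if $\mu(p)<\infty$. The set of essential points is denoted by $\Sigma$. For $c\in f(\Sigma)$, we let $\mu_c$ and $\nu_c$ be the least values of $\mu$ and $\nu$ on the level set $K_c:=f^{-1}(c)$.

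We have $\mu(p)\le\nu(p)$ by the Hurewicz theorem, and both indices vanish exactly at the local minimizers.

**Example 1.4.** If $f$ is convex, then the sets (1.1) are convex, so only the global minimizers are essential. At a nondegenerate interior critical point, $\mu$ and $\nu$ equal the Morse index. The critical point of $f(x)=x^3$ on $[-1,1]$ is not essential, although it attracts an interval under the gradient flow. If $L(p)$ is acyclic but not simply connected, then $\mu(p)=2$ and $\nu(p)=\infty$.

For nonconvex Lipschitz functions, the generic theory of descent methods in [15] concerns approximate critical points. For particular methods, stable sets are known to have measure zero under conditions on the saddle points: see Lee et al. [11] for strict saddles, and Achour, Hryniewicz and Westdickenberg [1] for gradient flows near certain non-strict ones. Szafraniec [17] gave topological conditions under which a stable set of an analytic gradient flow has interior points. Our results concern generic mappings rather than a particular method. They need no nondegeneracy, and they yield a necessary and sufficient condition and exact dimensions.

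Several of our tools come from other subjects. Lower links are standard in piecewise linear Morse theory, where Bestvina and Brady [3] used acyclic flag complexes to separate homological from homotopical properties. The Hausdorff dimension of the fibers of a generic unconstrained map between Euclidean spaces was found by Kirchheim [10]. The use of joins in Lemma 4.3 follows Dranishnikov's generalization [5] of the Eilenberg–Borsuk theorem. The quadratic forms of Section 6 are modeled on those of Motzkin and Straus [13].

Section 2 contains our four main theorems, and Section 3 the local constructions. Residual sets of mappings are built in Section 4, and open sets on which our bounds are attained in Section 5. Section 6 deals with quadratic forms. The main theorems are deduced in Section 7.

## 2. Statements of the main results

We write $\mathcal H^s$ for Hausdorff measure, $\dim_H$ for Hausdorff dimension and $\dim$ for topological (covering) dimension.

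**Theorem 2.1.** *Let $f$ be tame. The following assertions are equivalent.*

(a) *Every $p\in K$ with $f(p)>\inf f$ has a contractible lower link.*

(b) *The normal mappings form a residual subset of $\mathfrak A$.*

(c) *The normal sequences form a residual subset of $\mathfrak M$ in the strong topology.*

(d) *The weakly normal sequences form a residual subset of $\mathfrak M$ in the weak topology.*

(e) *The mappings $A$ with $E(A)=\emptyset$ are dense in $\mathfrak A$.*

The next theorem applies whether or not (a) holds.

**Theorem 2.2.** *Let $f$ be tame. Then $f(\Sigma)$ is finite. There exist a residual set $\mathcal F\subset\mathfrak A$ and an open set $\mathcal U\subset\mathfrak A$, whose closure contains $I$, with the following properties.*

(i) *If $A\in\mathcal F$, then all cluster points of all trajectories of $A$ are essential, and*
$$\dim_HE(A,c)\le n-\mu_c\quad\text{for each }c\in f(\Sigma).$$

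(ii) *If $A\in\mathcal F\cap\mathcal U$, then for each $c\in f(\Sigma)$ equality holds in* (i), *and $\mathcal H^{n-\mu_c}(E(A,c))>0$.*

Equality cannot be expected throughout $\mathfrak A$. By (i), an element of $\mathcal F$ whose range lies close enough to a global minimizer has an empty failure set.

**Theorem 2.3.** *Let $f$ be tame, and assume that $\Sigma\cap\{f>\inf f\}$ is finite. There exist a residual set $\mathcal F\subset\mathfrak A$ and $r>0$ such that*
$$\dim_HE(A,c)=n-\mu_c\qquad\text{and}\qquad\dim E(A,c)=\max\{n-\nu_c,0\}$$
*whenever $A\in\mathcal F$, $\rho(A,I)<r$, $c\in f(\Sigma)$ and $c>\inf f$. For the remaining $A\in\mathcal F$, both relations hold with $\le$ in place of equality.*

**Theorem 2.4.** *Consider quadratic forms $f$ with integer coefficients on the simplex $K=\{x\in\mathbb R^n:x_i\ge0,\ \sum_ix_i\le1\}$.*

(i) *There is no algorithm which, given $n$ and $f$, decides whether a generic descent mapping is normal.*

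(ii) *There exist $n\ge3$, such a form $f$ and $r>0$ for which the failure set of a generic $A\in\mathfrak A$ with $\rho(A,I)<r$ is compact, totally disconnected and of Hausdorff dimension $n-2$.*

## 3. Auxiliary results

From now on $f$ is tame. By [4, Theorem 4.5], there are a finite simplicial complex $T$ and a definable homeomorphism $h:|T|\to K$ such that $f\circ h$ is affine on each simplex. After a subdivision, any finitely many prescribed points of $K$ correspond to vertices.

Let $\mathcal C$ be the set of values of $f\circ h$ at the vertices. Cut all simplices along the levels in $\mathcal C$, and triangulate the resulting cell complex without further vertices. Each simplex is then either *horizontal*, meaning that $f\circ h$ is constant on it, or *slanted*, meaning that its vertices lie on two consecutive levels of $\mathcal C$. All our triangulations of $K$ are of this kind. We transfer simplices and barycentric coordinates to $K$ by means of $h$. Distances, segments and measures in $K$ still refer to $\mathbb R^n$.

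A map is *countably Lipschitz* if its domain is a countable union of sets on each of which it is Lipschitz. Such maps are closed under composition and do not increase Hausdorff dimension. The map $h$ is countably Lipschitz by $C^1$ cell decomposition [6, Chapter 7].

*Vertical mappings.* Let $\psi$ be a continuous nondecreasing self-map of the interval $f(K)$ which fixes $\mathcal C$ pointwise and satisfies $\psi(t)\le t$. A slanted simplex of $T$ is the join of its bottom and top faces. Move each point $x$ along its join segment to the level $\psi(f(x))$, and leave the horizontal simplices fixed. This defines $J_\psi\in\mathfrak A$ with $f\circ J_\psi=\psi\circ f$. We have $J_\psi x=x$ whenever $\psi(f(x))=f(x)$, and $J_\psi\to I$ as $\psi$ tends uniformly to the identity.

*Coordinates in a star.* Let $\sigma\subset K_c$ be an open horizontal simplex. Its open star $O_\sigma$ consists of the points whose barycentric coordinates at all the vertices of $\sigma$ are positive. Such a point is described by a pair $(\xi,v)$. Here $\xi\in\sigma$ is obtained by normalizing those coordinates, and $v$ is the vector of the coordinates at the vertices of the link of $\sigma$. Thus $O_\sigma\cong\sigma\times V$, where $V$ consists of $0$ and the nonnegative vectors which are supported on a simplex of the link and have coordinate sum $|v|<1$.

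Write $v=v^-+v^0+v^+$, according as the vertices lie below, on or above the level $c$. At least one of $v^-$ and $v^+$ vanishes, and there are constants $\alpha,\beta>0$ such that
$$f(\xi,v)=c-\alpha|v^-|+\beta|v^+|.\tag{3.1}$$
In particular, $f$ does not increase along the homotopy
$$H_sv:=v^-+(1-s)(v^0+v^+),\qquad 0\le s\le1.\tag{3.2}$$

Let $\Lambda_\sigma$ be the subcomplex of the link spanned by the vertices below $c$. We regard its points as vectors with $|v|=1$. A point $p\in\sigma$ has a basis of neighborhoods of the form
$$U=\sigma'\times\{v\in V:|v|<t\},\tag{3.3}$$
where $\sigma'$ is an open neighborhood of $p$ in $\sigma$ which is convex in barycentric coordinates. The set $U\cap\{f\le c\}$ is contractible. By (3.2) and radial scaling, $U\cap\{f<c\}$ deformation retracts onto $\{p\}\times t'\Lambda_\sigma$ for any $0<t'<t$. Hence the inclusions among the sets $U\cap\{f<c\}$ are homotopy equivalences. These sets are interleaved with the sets (1.1), and therefore
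$$L(p)\simeq U\cap\{f<c\}\simeq\Lambda_\sigma.\tag{3.4}$$

**Lemma 3.1.** (i) *If $p\in\Sigma$, then $f(Ap)=f(p)$ for all $A\in\mathfrak A$ sufficiently close to $I$.*

(ii) *We have $f(\Sigma)\subset\mathcal C$. For each $c\in f(\Sigma)$, we have $\mu_c\le n$ and $\dim_H(\Sigma\cap K_c)\le n-\mu_c$.*

*Proof.* (i) Use a triangulation with $p$ as a vertex. Put $c=f(p)$, $O^-=O_p\cap\{f<c\}$ and $\Gamma=\frac12\Lambda_p$, and let $Q$ be the cone over $\Gamma$ with apex $p$. If $A$ is close to $I$, then $A(Q)\subset O_p$, and the segments $[x,Ax]$, $x\in\Gamma$, lie in $O^-$.

Suppose that $f(Ap)<c$. Since $f<c$ on $Q\setminus\{p\}$, we obtain $A(Q)\subset O^-$. Thus $O^-$ is nonempty and the inclusion $\Gamma\to O^-$ is null-homotopic. This inclusion is a homotopy equivalence, so $L(p)$ is contractible, a contradiction.

(ii) If $f(p)\notin\mathcal C$, then vertical mappings arbitrarily close to $I$ lower the value at $p$. Hence $p\notin\Sigma$ by (i).

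By (3.4), $\Sigma\cap K_c$ is a union of open simplices. Let $\sigma$ be one of them, and let $k\ge\mu_c$ be the homotopical index of its points. Then $\dim\Lambda_\sigma\ge k-1$. This is clear for $k\le1$. For $k\ge2$ it holds because a $(k-2)$-connected complex of dimension at most $k-2$ is contractible. Since $\dim\sigma+\dim\Lambda_\sigma+1\le n$, we conclude that $\dim\sigma\le n-k$. □

**Lemma 3.2.** *Let $\sigma$ be an open horizontal simplex such that $\Lambda_\sigma$ is contractible, and let $Z\subset\sigma$ be compact. There are mappings $D\in\mathfrak A$ arbitrarily close to $I$ such that $f\circ D<f$ on $Z$.*

*Proof.* Let $\kappa_s$, $0\le s\le1$, be a homotopy from the identity of $\Lambda_\sigma$ to a constant map with value $w$. Fix $\delta\in(0,1/2)$. For $|v|<\delta$, continue (3.2) by
$$H_{1+s}v:=|v^-|\,\kappa_s\big(v^-/|v^-|\big),\qquad H_{2+s}v:=(|v^-|+s\delta)\,w,\qquad 0\le s\le1,$$
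where the first expression is $0$ if $v^-=0$. This gives a continuous homotopy on $[0,3]$ with $|H_sv|<2\delta$. By (3.1), $f(\xi,H_sv)\le f(\xi,v)$ and $f(\xi,H_30)<f(\xi,0)$.

Choose a continuous function $\lambda:O_\sigma\to[0,3]$ which equals $3$ on $Z$ and has compact support in $\{|v|<\delta\}$. Put $D(\xi,v):=(\xi,H_{\lambda(\xi,v)}v)$ on this support, and $D:=I$ elsewhere. Then $D\in\mathfrak A$ and $f\circ D<f$ on $Z$. Since $h$ is uniformly continuous, $D\to I$ as $\delta\to0$. □

The next lemma is classical; compare [7].

**Lemma 3.3.** *Let $Q'\subset Q$ be subsets of a Euclidean space and let $m\ge0$. Assume that each point of $Q$ has arbitrarily small neighborhoods $U$ in $Q$ such that every continuous map $\mathbb S^{i-1}\to U\cap Q'$, $0\le i\le m$, extends to a continuous map $\mathbb D^i\to U\cap Q'$. If $P$ is a compact polyhedron of dimension at most $m$, then every continuous $g:P\to Q$ is a uniform limit of continuous maps into $Q'$.*

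*Proof.* By compactness, for each $\varepsilon>0$ there is $\delta(\varepsilon)\in(0,\varepsilon)$ with the following property. For $y\in g(P)$ and $i\le m$, each map $\mathbb S^{i-1}\to Q'$ with values within $\delta(\varepsilon)$ of $y$ extends to a map $\mathbb D^i\to Q'$ with values within $\varepsilon$ of $y$.

Put $\varepsilon_m=\varepsilon$ and $\varepsilon_{i-1}=\delta(\varepsilon_i)/2$. Triangulate $P$ so that the image of each simplex has diameter less than $\varepsilon_0$. By induction on $i$, define $g'$ on each $i$-simplex $\tau$, with values in $Q'$ within $\varepsilon_i$ of the image under $g$ of the barycenter of $\tau$. The inductive step is possible because $\varepsilon_{i-1}+\varepsilon_0\le\delta(\varepsilon_i)$. Then $\|g'-g\|\le2\varepsilon$ on $P$. □

**Lemma 3.4.** *Let $z\mapsto F(z)\subset K$ be a set-valued map with closed graph on a metric space. For $s\ge0$ and an integer $d\ge0$, the sets $\{z:\dim_HF(z)\le s\}$ and $\{z:\dim F(z)\le d\}$ are $G_\delta$ sets.*

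*Proof.* A compact set has Hausdorff dimension at most $s$ if and only if, for each integer $l\ge1$, it has a finite cover by open sets $O_i\subset\mathbb R^n$ such that
$$\sum_i(\operatorname{diam}O_i)^{s+1/l}<1/l.\tag{3.5}$$
It has topological dimension at most $d$ if and only if, for each $l$, it has a finite cover by open sets of diameter less than $1/l$, no $d+2$ of which have a common point. Finally, an open cover of $F(z)$ also covers $F(z')$ for all $z'$ near $z$. □

## 4. Residual sets of descent mappings

For $A\in\mathfrak A$, consider the closed set $S(A):=\{x\in K:f(Ax)=f(x)\}$, and put
$$\mathcal F_0:=\{A\in\mathfrak A:\ S(A)\subset\Sigma\}.$$

**Proposition 4.1.** *The set $\mathcal F_0$ is residual. If $A\in\mathcal F_0$, then every cluster point of every trajectory of $A$ is essential.*

*Proof.* The set $K\setminus\Sigma$ is a countable union of compact sets $Z$, each of which either misses $f^{-1}(\mathcal C)$ or lies in an open horizontal simplex $\sigma$ with contractible $\Lambda_\sigma$. For each such $Z$, the set $\{A:f\circ A<f\text{ on }Z\}$ is open.

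It is also dense. Indeed, vertical mappings or Lemma 3.2 provide elements $D$ of this set arbitrarily close to $I$. For any $A\in\mathfrak A$, the composition $AD$ belongs to the set, and $AD\to A$ as $D\to I$. This proves the first assertion.

If $y$ is a cluster point of $\{A^jx\}$, then so is $Ay$. Hence $f(Ay)=\lim_jf(A^jx)=f(y)$, that is, $y\in S(A)$. □

**Proposition 4.2.** *If $I$ is a limit of normal mappings, then assertions* (b), (c) *and* (d) *of Theorem 2.1 hold.*

*Proof.* Let $D$ be normal and let $A\in\mathfrak A$. Considering separately the cases $f(Ax)<\inf f+\varepsilon/2$ and $f(Ax)\ge\inf f+\varepsilon/2$, we find that
$$\Delta_\varepsilon(DA)\ge\min\{\varepsilon/2,\Delta_{\varepsilon/2}(D)\}.$$
Also $\rho(DA,A)\le\rho(D,I)$. Both bounds are independent of $A$. Hence the normal mappings are dense in $\mathfrak A$. Likewise the normal sequences, which are weakly normal, are dense in $\mathfrak M$ in both topologies.

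Each $\Delta_\varepsilon$ is either identically infinite or uniformly continuous on $\mathfrak A$, and it suffices to consider $\varepsilon=1/q$, $q=1,2,\dots$. So the sets in (b) and (c) are $G_\delta$ sets. The set in (d) equals
$$\bigcap_{q,m\ge1}\ \bigcup_{N\ge m}\Big\{\{A_j\}:\ N\min_{j\le N}\Delta_{1/q}(A_j)>m\Big\},$$
which is a $G_\delta$ set in the weak topology. □

In the next two lemmas we fix $c\in f(\Sigma)$ with $c<\max f$ and $\mu_c\ge1$. We let $c^+$ be the next element of $\mathcal C$ and put
$$k:=\mu_c,\qquad d:=\max\{n-\nu_c,0\}.$$
By *the finite case* we mean the case where $\Sigma\cap\{f\ge c\}$ is finite. The first lemma sends all but a small set of the points just above the level $c$ below that level in one step.

**Lemma 4.3.** *For each $r>0$, there exist $a\in(c,c^+)$ and $R\in\mathcal F_0$ with $\rho(R,I)<r$ such that the compact set*
$$W:=\{x\in K:\ f(x)\le a,\ f(Rx)\ge c\}$$
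*satisfies $\dim_HW\le n-k$ and, in the finite case, $\dim W\le d$.*

*Proof.* For small $\eta>0$, let $\psi$ equal $c$ on $[c,c+2\eta]$, be affine on $[c+2\eta,c^+]$, and be the identity outside $(c,c^+)$. Choose $\eta$ and $D\in\mathcal F_0$ so that $g_0:=DJ_\psi$ satisfies $\rho(g_0,I)<r$. If $x\in S(g_0)$, then $J_\psi x=x$ and $x\in S(D)$. Thus $g_0\in\mathcal F_0$.

Put $a=c+\eta$, $M=\{f\le c\}$ and $\Omega=\{c<f<c+2\eta\}$. The set
$$\mathcal G:=\{g\in\mathfrak A:\ g=g_0\text{ on }K\setminus\Omega,\ g(\Omega)\subset M\}$$
is closed in $\mathfrak A$, contains $g_0$ and is contained in $\mathcal F_0$. It has the following extension property:

$(*)$ If $g\in\mathcal G$, $C\subset\Omega$ is compact and a continuous map $g_1:C\to M$ is sufficiently close to $g|_C$, then $g_1$ extends to an element of $\mathcal G$ as close to $g$ as we wish. The required closeness does not depend on $C$.

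Indeed, $M$ is homeomorphic to a finite complex, so there is a retraction $\pi$ of a neighborhood of $M$ in $\mathbb R^n$ onto $M$. Extend $g_1-g$ to a continuous map $e:K\to\mathbb R^n$ with the same uniform norm and with compact support in $\Omega$. Then use $\pi\circ(g+e)$ on $\Omega$ and $g$ elsewhere.

Fix an integer $m\ge1$ and put $Y=\{c+\eta/m\le f\le a\}$. Then $h^{-1}(Y)$ is a compact polyhedron of dimension at most $n$. We claim that, for a generic $g\in\mathcal G$, the set $Z_g:=Y\cap g^{-1}(K_c)$ satisfies
$$\dim_HZ_g\le n-k,\qquad \dim Z_g\le d.\tag{4.1}$$

*Hausdorff dimension.* For each $l$, the set of all $g$ such that $Z_g$ has a cover satisfying (3.5) with $s=n-k$ is open. We show that it is dense.

Let $g\in\mathcal G$. Take a fine triangulation of $h^{-1}(Y)$, transfer it to $Y$, and let $Z$ be its $(n-k)$-skeleton. In the barycentric subdivision, the barycenters of the simplices of dimension greater than $n-k$ span a complex $P$ of dimension at most $k-1$. Discarding the other barycentric coordinates and normalizing gives a continuous map $\kappa:Y\setminus Z\to P$. It moves each point within a simplex of the fine triangulation.

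Since $\dim_HZ\le n-k$, the set $Z$ has a cover satisfying (3.5). Let $O$ be the union of this cover. By (3.4) and the definition of $\mu_c$, Lemma 3.3 applies to $Q=M$ and $Q'=M\setminus K_c$ in dimension $k-1$. (At points of $Q'$, use convex neighborhoods.) So $g|_P$ can be approximated by a map $g':P\to M\setminus K_c$. If the triangulation is fine enough, then $g'\circ\kappa$ is close to $g$ on $Y\setminus O$. By $(*)$, its restriction to $Y\setminus O$ extends to some $\tilde g\in\mathcal G$ close to $g$. Since $Z_{\tilde g}\subset O$, this proves density.

*Topological dimension.* We first check that Lemma 3.3 applies in dimension $n$ to
$$Q=M\times\mathbb R^{d+1},\qquad Q'=Q\setminus(K_c\times\{0\}).$$
Points of $Q'$ have small contractible neighborhoods contained in $Q'$. Let $p\in K_c$, let $U$ be the intersection of $M$ with a neighborhood (3.3), and let $B$ be an open ball about $0\in\mathbb R^{d+1}$. Then
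$$(U\times B)\cap Q'=\big((U\setminus K_c)\times B\big)\cup\big(U\times(B\setminus\{0\})\big).$$
As $U$ and $B$ are contractible, this union of two open sets is homotopy equivalent to the join $L(p)*\mathbb S^d$, which is the $(d+1)$-fold suspension of $L(p)$.

The $i$th reduced homology group of this join is $\widetilde H_{i-d-1}(L(p))$. It vanishes for $i\le n-1$, because then $i-d-1\le\nu_c-2$. If $n\ge2$, the join is also simply connected. Indeed, $L(p)$ is nonempty, and either $d\ge1$, or $\nu_c\ge n\ge2$ and $L(p)$ is connected. By the Hurewicz theorem, the join is $(n-1)$-connected, as required.

Now fix $\varphi$ in a countable dense subset of $C(Y,\mathbb R^{d+1})$ and an integer $l\ge1$. Consider the set of all $g\in\mathcal G$ for which some continuous $\varphi'$ with $\max_Y\|\varphi'-\varphi\|<1/l$ has no zero on $Z_g$. This set is open. It is dense by Lemma 3.3, applied to $(g,\varphi):Y\to Q$, and by $(*)$.

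Therefore, for a generic $g$, the maps without zeros are dense in $C(Z_g,\mathbb R^{d+1})$. By the characterization of dimension through unstable values [9, Chapter VI], this means that $\dim Z_g\le d$. The claim is proved.

By Baire's theorem, there is $R\in\mathcal G$ with $\rho(R,I)<r$ which satisfies (4.1) for every $m$. The set $W$ is the union of the corresponding compact sets $Z_R$ and of $S(R)\cap K_c\subset\Sigma\cap K_c$. The result follows from Lemma 3.1(ii) and the countable sum theorems for the two dimensions. □

We must also control the points which reach $W$ from higher levels. Their trajectories may pass through points where the value does not decrease, and there the mapping cannot be perturbed freely. We therefore regularize the mapping at those points and obtain general position from the last step before $W$.

**Lemma 4.4.** *The mappings $B\in\mathcal F_0$ which satisfy $\dim_HE(B,c)\le n-k$ and, in the finite case, $\dim E(B,c)\le d$, are dense in $\mathfrak A$.*

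*Proof.* Let $A_0\in\mathfrak A$ and $\varepsilon_0>0$. Take $R$, $a$ and $W$ from Lemma 4.3, with $R$ so close to $I$ that $A:=A_0R$ is within $\varepsilon_0$ of $A_0$. Then $S(A)\subset S(R)\subset\Sigma$, and
$$f(x)\le a\ \text{ and }\ f(Ax)\ge c\quad\Longrightarrow\quad x\in W.\tag{4.2}$$
We shall change $A$ only on $\{f>a\}$, so (4.2) will be preserved.

*Step 1. Making $A$ countably Lipschitz on $S(A)\cap\{f>a\}$.* Treat the open horizontal simplices $\sigma$ in order of nondecreasing dimension. On the relatively open set $G_\sigma=\{f>a\}\cap A^{-1}(O_\sigma)$, write $Ax=(\xi(x),v(x))$. Using a locally Lipschitz partition of unity, replace $\xi$ by a map $\xi':G_\sigma\to\sigma$ whose barycentric coordinates are locally Lipschitz and differ from those of $\xi(x)$ by at most $\delta\operatorname{dist}(x,K\setminus G_\sigma)$. Here $\delta>0$ is as small as we wish.

The modified mapping is continuous. By (3.1), $f\circ A$ is unchanged. The open simplex containing $Ax$ is also unchanged for every $x$. Since $h$ is countably Lipschitz, the new mapping is countably Lipschitz on $\{f>a\}\cap A^{-1}(\sigma)$. Later modifications do not affect it on this set, because $\sigma\cap O_\tau=\emptyset$ whenever $\tau\ne\sigma$ and $\dim\tau\ge\dim\sigma$.

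If $x\in S(A)$, then $f(Ax)=f(x)\in\mathcal C$, so $Ax$ lies in a horizontal simplex. Thus finitely many modifications, of total size less than $\varepsilon_0$, achieve the aim of this step. We keep the name $A$ for the result.

*Step 2. A family of perturbations.* Put $G=\{f>a\}\setminus S(A)$ and $\gamma(x)=\frac12(f(x)-f(Ax))$. Choose a continuous positive function $\varepsilon$ on $G$ such that $\varepsilon(x)\le\min\{\varepsilon_0,\operatorname{dist}(x,K\setminus G)\}$ and
$$y\in K,\ \|y-Ax\|\le\varepsilon(x)\quad\Longrightarrow\quad f(y)<f(x)-\gamma(x).\tag{4.3}$$

Take a locally finite rectilinear triangulation of the open set $\mathbb R^n\setminus(K\setminus G)$. Let $\phi_i$ be its barycentric coordinate functions, extended by zero. We retain only the indices $i$ for which $P_i:=\{x\in K:\phi_i(x)>0\}$ is nonempty. The triangulation can be chosen so fine that
$$\|Ax-Ay\|<\varepsilon(x)/2,\qquad |f(x)-f(y)|<\gamma(x)\qquad\text{for all }x,y\in P_i.\tag{4.4}$$
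The closure of $P_i$ is a compact subset of $G$, and the interior of $K$ is dense in $K$. Hence there is a closed ball $\beta_i\subset K$ of positive radius such that $\|z-Ax\|\le\varepsilon(x)$ for all $z\in\beta_i$ and $x\in P_i$.

For $u=(u_i)\in\prod_i\beta_i$, define
$$B_ux:=\sum_i\phi_i(x)u_i\quad(x\in G),\qquad B_ux:=Ax\quad(x\notin G).$$
Then $\|B_ux-Ax\|\le\varepsilon(x)$ on $G$. It follows that $B_ux$ is jointly continuous in $(u,x)$, that $B_u\in\mathfrak A$, that $S(B_u)=S(A)$ and that $\rho(B_u,A_0)\le3\varepsilon_0$. By Step 1, $B_u$ is countably Lipschitz on $\{f>a\}$.

By (4.3) and (4.4), $f(B_ux)<f(y)$ for all $x,y\in P_i$. Consequently,
$$\text{a trajectory of }B_u\text{ visits each set }P_i\text{ at most once.}\tag{4.5}$$

For $j\ge0$ and $m\ge1$, consider the compact sets
$$X_{ijm}(u):=\{x\in K:\ \phi_i(B_u^jx)\ge1/m,\ B_u^{j+1}x\in W\}.$$
A trajectory starting in $E(B_u,c)$ enters $\{f\le a\}$, and by (4.2) its first point there lies in $W$. The preceding point, if there is one, lies in $G$. Therefore
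$$E(B_u,c)\subset W\cup\bigcup_{i,j,m}X_{ijm}(u).\tag{4.6}$$

*Step 3. Hausdorff dimension.* Equip $\prod_i\beta_i$ with the product of the normalized Lebesgue measures. We claim that $\dim_HX_{ijm}(u)\le n-k$ for almost every $u$. The set of such $u$ is measurable by Lemma 3.4. By Fubini's theorem, we may therefore fix all the coordinates of $u$ except $u_i$.

Let $B$ be the mapping obtained when $u_i$ is the center $o$ of $\beta_i$. Then $B_uy=By+\phi_i(y)(u_i-o)$ for all $y\in K$. Put $Y=\{x\in K:\phi_i(B^jx)\ge1/m\}$ and define
$$\Phi:Y\times W\to\mathbb R^n,\qquad \Phi(x,w):=o+\frac{w-B^{j+1}x}{\phi_i(B^jx)}.$$
This map does not depend on $u_i$. It is countably Lipschitz, because $x,Bx,\dots,B^jx$ lie in $\{f>a\}$ for $x\in Y$.

Let $x\in X_{ijm}(u)$. By (4.5), the points $B_u^lx$ with $l<j$ lie outside $P_i$, so $B_u^jx=B^jx$. Thus $x\in Y$ and $\Phi(x,B_u^{j+1}x)=u_i$. In other words, $X_{ijm}(u)$ is contained in the projection to $Y$ of the fiber $\Phi^{-1}(u_i)$.

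Let $s>n-k$. Since $Y\subset\mathbb R^n$ and $\mathcal H^s(W)=0$, we have $\mathcal H^{n+s}(Y\times W)=0$. On each set $Z$ on which $\Phi$ is Lipschitz, Eilenberg's inequality [12, Theorem 7.7] gives
$$\int^*_{\mathbb R^n}\mathcal H^s\big(Z\cap\Phi^{-1}(z)\big)\,dz\le\mathrm{const}\cdot\mathcal H^{n+s}(Z)=0.$$
So almost every fiber of $\Phi$ is $\mathcal H^s$-null. Letting $s$ decrease to $n-k$ along a sequence proves the claim. By (4.6), $\dim_HE(B_u,c)\le n-k$ for almost every $u$.

*Step 4. Topological dimension.* For almost every $u$, any $n+1$ or fewer of the points $u_i$ are affinely independent. Then $B_u$ is injective on the intersection of $G$ with each open simplex of the triangulation of Step 2. In the finite case, $\{f>a\}\setminus G$ is finite, so the restriction of $B_u$ to $\{f>a\}$ has countable fibers. The same is then true of $B_u^{j+1}:X_{ijm}(u)\to W$.

A continuous map of a compact metric space with zero-dimensional fibers does not lower dimension [9, Chapter VI]. Hence $\dim X_{ijm}(u)\le\dim W\le d$. By (4.6) and the countable sum theorem, $\dim E(B_u,c)\le d$. □

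**Theorem 4.5.** *Let $c\in f(\Sigma)$. A generic $A\in\mathfrak A$ satisfies $\dim_HE(A,c)\le n-\mu_c$. If $\Sigma\cap\{f\ge c\}$ is finite, then a generic $A$ also satisfies $\dim E(A,c)\le\max\{n-\nu_c,0\}$.*

*Proof.* If $\mu_c=0$, then $\nu_c=0$ and there is nothing to prove. If $c=\max f$, then $E(A,c)\subset\Sigma\cap K_c$ for $A\in\mathcal F_0$, and we use Lemma 3.1(ii).

In the remaining case, fix $b\in(c,c^+)$ and put
$$F_j(A):=\{x\in K:\ f(A^jx)\le b,\ \ f(A^ix)\ge c\text{ for all }i\ge0\}.$$
Each map $A\mapsto F_j(A)$ has a closed graph. By Proposition 4.1 and Lemma 3.1(ii), $E(A,c)=\bigcup_jF_j(A)$ for $A\in\mathcal F_0$. The set of all $A$ for which every $F_j(A)$ obeys the asserted bounds is a $G_\delta$ set by Lemma 3.4, and it is dense by Lemma 4.4. Its intersection with $\mathcal F_0$ is the required residual set. □

## 5. Open sets of mappings with large stable sets

Let $p\in\Sigma$ be a vertex of the triangulation and let $c=f(p)$. We identify $O_p$ with $V$, so that $|x|$ is defined for $x\in O_p$. For $t\in(0,1/2)$, put
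$$N=\{x\in O_p:|x|\le t\},\qquad N^-=N\cap\{f<c\},\qquad\Gamma=t\Lambda_p.$$
We say that $A\in\mathfrak A$ is *anchored at $p$ at scale $t$* if the following conditions hold.

(A1) $A(N)\subset O_p$.

(A2) If $x\in N$ and $f(x)=f(Ax)=c$, then $|Ax|<t$.

(A3) The restriction $A|_\Gamma$ is homotopic to the inclusion within $O_p\cap\{f<c\}$.

These mappings form an open subset of $\mathfrak A$. Indeed, (A1) and (A2) each say that the image of a compact set misses a closed set. Condition (A3) persists under small perturbations by a straight-line homotopy in $K$.

**Theorem 5.1.** *Let $A$ be anchored at $p$. For every sufficiently small $\eta>0$, the compact set*
$$F:=\{x\in K:\ c\le f(A^jx)\le c+\eta\text{ for all }j\ge0\}$$
*satisfies $\mathcal H^{n-\mu(p)}(F)>0$ and $\dim F\ge\max\{n-\nu(p),0\}$.*

*Proof.* By (A2) and compactness, for all small $\eta$ we have
$$x\in N,\quad c\le f(Ax)\le f(x)\le c+\eta\quad\Longrightarrow\quad Ax\in N.\tag{5.1}$$
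Choose an open ball about $p$ whose intersection with $K$ lies in $N\cap\{f\le c+\eta\}$, and let $U$ be its intersection with the interior of $K$. This is a nonempty open convex subset of $\mathbb R^n$. If $\mu(p)=0$, then $f\ge c$ on $O_p$. In this case (A1) and (5.1) give $U\subset F$, and we are done. Assume that $k:=\mu(p)\ge1$.

Let $\pi:O_p\to N$ be the radial retraction. By (3.1), it preserves the sign of $f-c$. Thus $\tilde A:=\pi\circ A$ maps $N$ into $N$ and $N^-$ into $N^-$. Since $\Gamma$ is a deformation retract of $N^-$, condition (A3) shows that $\tilde A:N^-\to N^-$ is homotopic to the identity.

Let $x\in U\setminus F$, and let $j$ be the first index with $f(A^jx)<c$. By (5.1), $\tilde A^ix=A^ix$ for $i<j$, and hence $\tilde A^jx\in N^-$. The sets $\tilde A^{-j}(N^-)$ are open in $N$ and increase with $j$. So each compact subset of $U\setminus F$ is mapped into $N^-$ by some power of $\tilde A$. This has the following consequence:

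$(**)$ A map $\mathbb S^{i-1}\to U\cap N^-$ which extends to $\mathbb D^i$ in $U\setminus F$ also extends in $N^-$. A cycle in $U\cap N^-$ which bounds in $U\setminus F$ also bounds in $N^-$.

Note that $U\cap N^-$ is open in $\mathbb R^n$ and disjoint from $F$. Moreover, $N^-$ can be deformed within itself into $U\cap N^-$: retract onto $\Gamma$, shrink $\Gamma$ radially, and then move it slightly toward an interior point of $K$.

By the definition of $k$, there is therefore a map $\mathbb S^{k-1}\to U\cap N^-$ which does not extend in $N^-$. We may take it to be Lipschitz and extend it to a Lipschitz map $g:\mathbb D^k\to U$. For every small $z\in\mathbb R^n$, the boundary values of $g+z$ are homotopic in $U\cap N^-$ to those of $g$. By $(**)$, the image of $g+z$ meets $F$.

Hence the image of the Lipschitz map
$$F\times\mathbb D^k\to\mathbb R^n,\qquad (x,y)\mapsto x-g(y),$$
contains a ball. If $\mathcal H^{n-k}(F)$ were zero, then $F\times\mathbb D^k$ would be $\mathcal H^n$-null, which is impossible. This proves the first assertion. In particular $F\ne\emptyset$, so $\dim F\ge0$.

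Finally, suppose that $\nu:=\nu(p)$ is finite. There is a reduced $(\nu-1)$-cycle in $U\cap N^-$ which does not bound in $N^-$. By $(**)$, $\widetilde H_{\nu-1}(U\setminus F)\ne0$. Since $U$ is homeomorphic to $\mathbb R^n$, Alexander duality [16, Chapter 6] identifies this group with the $(n-\nu)$th Čech cohomology group of $F\cap U$ with compact supports. Such groups vanish in degrees above the dimension. Hence $\dim F\ge n-\nu$. □

**Lemma 5.2.** *Let $p_1,\dots,p_m$ be distinct essential vertices. There is an open set $\mathcal U\subset\mathfrak A$, whose closure contains $I$, such that each $A\in\mathcal U$ is anchored at all these points.*

*Proof.* Take $t$ so small that the neighborhoods $\{|v|\le2t\}$ of the given points are pairwise disjoint. Let $\lambda:[0,1]\to[0,1]$ be continuous, equal to $1$ on $[0,t]$ and to $0$ on $[2t,1]$. Using (3.2), put $A_tv:=H_{\lambda(|v|)}v$ in each of these neighborhoods, and $A_t:=I$ elsewhere.

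Then $A_t\in\mathfrak A$ and $A_t\to I$ as $t\to0$. On each set $N$ we have $A_tv=v^-$. So $A_t$ maps $N$ into itself, sends $N\cap K_c$ to the vertex, and fixes $\Gamma$ pointwise. Thus it is anchored at scale $t$ at each $p_i$. Let $\mathcal U$ be the union, over all small $t$, of the open sets of mappings with this property. □

## 6. Applications to quadratic forms

In this section $K=\{x\in\mathbb R^n:x_i\ge0,\ \sum_ix_i\le1\}$, and $\Theta$ is the face of $K$ on which $\sum_ix_i=1$. Let $G$ be a graph on $\{1,\dots,n\}$. Define
$$q(x):=\sum_{\substack{i<j\\ i,j\text{ not adjacent}}}x_ix_j,\qquad f_G(x):=4n^2q(x)-\Big(\sum_ix_i\Big)^2.$$
The set $\operatorname{Cl}(G):=\{\theta\in\Theta:q(\theta)=0\}$ is the clique complex of $G$. It is also the set of global minimizers of $f_G$ on $K$, and the minimum is $-1$.

**Theorem 6.1.** *For $f=f_G$, every essential point other than the origin is a global minimizer, and $L(0)\simeq\operatorname{Cl}(G)$.*

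*Proof.* Let $p\ne0$ be essential. We first show that
$$\langle\nabla f(p),z-p\rangle\ge0\quad\text{for all }z\in K.\tag{6.1}$$
Suppose that this fails for some $z$. Let $\lambda:K\to[0,1]$ be continuous and supported in a small neighborhood of $p$, with $\lambda(p)=1$. For small $t>0$, the mapping $x\mapsto x+t\lambda(x)(z-x)$ belongs to $\mathfrak A$ and lowers the value at $p$. This contradicts Lemma 3.1(i).

Write $p=s\theta$ with $\theta\in\Theta$ and $0<s\le1$. Taking $z=0$ in (6.1) gives $f(p)\le0$, that is, $4n^2q(\theta)\le1$. Taking $z=se_i$, where $e_i$ is the $i$th unit vector, gives $\partial_iq(\theta)\ge2q(\theta)$. Since $\sum_i\theta_i\partial_iq(\theta)=2q(\theta)$, equality holds whenever $\theta_i>0$.

Suppose that $q(\theta)>0$, and choose $i$ with $\theta_i\ge1/n$. Since $\partial_iq(\theta)>0$, there is $j\ne i$, not adjacent to $i$, with $\theta_j>0$. Then
$$2q(\theta)=\partial_jq(\theta)\ge\theta_i\ge1/n,$$
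which contradicts $4n^2q(\theta)\le1$. So $q(\theta)=0$. Now $z=\theta$ in (6.1) gives $-2s(1-s)\ge0$. Thus $s=1$ and $p\in\operatorname{Cl}(G)$.

By homogeneity, $L(0)$ is the homotopy type of $\Theta_0:=\{\theta\in\Theta:4n^2q(\theta)<1\}$. For $\theta\in\Theta_0$ and $0\le t\le1/(2n)$, let $\theta^t\in\Theta$ be the normalization of the vector with coordinates $(\theta_i-t)_+$. The sum of these coordinates is at least $1-nt\ge1/2$.

In each product $\theta_i\theta_j$ occurring in $q$, the smaller factor, say $\theta_j$, is less than $1/(2n)$. Hence $(\theta_j-t)_+\le(1-2nt)\theta_j$, and
$$q(\theta^t)\le\frac{1-2nt}{(1-nt)^2}\,q(\theta)\le q(\theta).$$
So the homotopy $\theta\mapsto\theta^t$ starts at the identity, preserves both $\Theta_0$ and $\operatorname{Cl}(G)$, and ends at a map into $\operatorname{Cl}(G)$. The inclusion $\operatorname{Cl}(G)\to\Theta_0$ is therefore a homotopy equivalence. □

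## 7. Proofs of the main results

*Proof of Theorem 2.1.* Assume (a). If $A\in\mathcal F_0$, then $f\circ A<f$ away from the global minimizers, so $A$ is normal by compactness. Since $\mathcal F_0$ is dense, Proposition 4.2 yields (b), (c) and (d).

The first term of a normal or weakly normal sequence is a normal mapping. Hence, by Baire's theorem, each of (b), (c) and (d) implies that the normal mappings are dense. This gives (e).

If (a) fails, take $p\in\Sigma$ with $f(p)>\inf f$ and make it a vertex. By Lemma 5.2 and Theorem 5.1, $E(A)\ne\emptyset$ for all $A$ in a nonempty open set. So (e) fails. □

*Proof of Theorem 2.2.* The set $f(\Sigma)$ is finite by Lemma 3.1. Let $\mathcal F$ be the intersection of $\mathcal F_0$ with the residual sets of Theorem 4.5 for all $c\in f(\Sigma)$. Then (i) holds.

For each $c\in f(\Sigma)$, choose $p\in K_c$ with $\mu(p)=\mu_c$. Make these points vertices, and let $\mathcal U$ be given by Lemma 5.2. If $A\in\mathcal F_0$ and $(c,c+\eta]$ misses $f(\Sigma)$, then the set $F$ of Theorem 5.1 is contained in $E(A,c)$, by Proposition 4.1. This proves (ii). □

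*Proof of Theorem 2.3.* Theorem 4.5 provides a residual set $\mathcal F\subset\mathcal F_0$ on which both upper bounds hold.

Make all the points of $\Sigma\cap\{f>\inf f\}$ vertices. Each such point $p$ is isolated in $\Sigma$, so there is a scale $t$ for which $N\cap\Sigma=\{p\}$. Choose $r>0$ so that $\rho(A,I)<r$ implies (A1), (A3) and $|Ap|<t$ at each of these points. If in addition $A\in\mathcal F_0$, then (A2) holds as well, because $S(A)\cap N\subset\{p\}$. So $A$ is anchored at all these points.

Apply Theorem 5.1 at essential points of $K_c$ at which $\mu_c$ and $\nu_c$, respectively, are attained. As in the preceding proof, $F\subset E(A,c)$ for small $\eta$. This gives both lower bounds. □

*Proof of Theorem 2.4.* Given a nonempty finite simplicial complex $L$, let $G$ be the $1$-skeleton of its barycentric subdivision. Then $\operatorname{Cl}(G)$ is homeomorphic to $L$, and $f_G$ can be computed from $L$. By Theorems 6.1 and 2.1, a generic descent mapping of $f_G$ is normal if and only if $L$ is contractible. By a theorem of Novikov, no algorithm decides whether a finite simplicial complex is contractible; see [19, §10] and [18, Appendix]. This proves (i).

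For (ii), let $L$ be a triangulation of the Poincaré homology sphere with one open $3$-simplex removed. This complex is acyclic and not simply connected. By Theorem 6.1, the origin is the only essential point of $f_G$ which is not a global minimizer, and $\mu(0)=2$, $\nu(0)=\infty$. For $A\in\mathcal F_0$, the values along each trajectory tend to $0$ or to $-1$. Hence
$$E(A)=E(A,0)=\{x\in K:\ f_G(A^jx)\ge0\text{ for all }j\ge0\},$$
and this set is compact. By Theorem 2.3, for a generic $A$ near $I$ it has Hausdorff dimension $n-2$ and topological dimension $0$. In particular, it is totally disconnected. □
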